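# An Elementary Proof of the Poincaré–Bendixson Theorem for Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Czechowski and Piliouras showed that bounded follow-the-regularized-leader (FoReL) trajectories are not chaotic in binary games where each player is influenced by at most one other. Their argument rests on the Mallet-Paret–Smith theorem for monotone cyclic feedback systems. We give a short, self-contained proof that uses a count of signs, compactness and the intermediate value theorem. For cyclic games it gives their theorem in full and sharpens it: every bounded trajectory approaches one equilibrium or one periodic orbit. For general graphs of indegree at most one, the limit set consists either of equilibria or of periodic orbits with a common period. Their statement for these graphs also asserts that the periodic orbit is unique. We show that this assertion is false, by a six-player game with infinitely differentiable regularizers.

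**Keywords:** Follow-the-Regularized-Leader; Polymatrix Games; Poincaré–Bendixson Theorem; Cyclic Feedback Systems

## 1 Introduction

Learning in games often fails to converge, and one then wants to know what it does instead. In the plane, the Poincaré–Bendixson theorem leaves only equilibria, periodic orbits and connections between equilibria. Czechowski and Piliouras [2] observed that the interaction graph of a game can impose similar restrictions with any number of players. Their proof is a reduction to a long and much more general theorem [7]. This raises two questions:

- Can the regularity be seen directly from the learning equations?
- How much of it passes from a cycle of players to the players downstream?

**Our approach and results.** The main result of [2] has two parts: Theorem 3 for cyclic games, and Theorem 4 for weakly connected games of indegree at most one. (We refer throughout to the conference version; see also [3].)

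Our Theorem 1 proves the first part under the same hypotheses, and also excludes connecting orbits. The proof follows one sequence of numbers, the successive maxima of one player's score. If this sequence does not converge, a planar projection of the trajectory keeps meeting itself. A short synchronization lemma shows that such meetings force the trajectory to approach a time shift of itself. A second use of the same lemma gives a contradiction.

The second part is false as stated. Our Theorem 2 proves it with one necessary change: "a periodic orbit" becomes "a union of periodic orbits of the same period, lying over one periodic orbit of the cycle". It also gives two conditions under which no change is needed. Section 4 contains the counterexample. The gap in [2] is in its Lemma 3, whose proof examines each orbit in a limit set but does not show that there is only one.

**Related work.** Mallet-Paret and Smith [7] use an integer-valued Lyapunov function, develop a Floquet theory, and embed limit sets in the plane. Fiedler and Mallet-Paret [5] give an axiomatic argument, extended by van den Berg, Munaò and Vandervorst [1]. It first proves a weak form of the theorem with sections and Jordan curves for a projected flow, and then strengthens it in two further stages. Results for cones of rank two [4, 9, 11] also rely on planar dynamics, and need extra hypotheses on the orbit or on the feedback signs. All these works cover systems beyond those considered here.

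We borrow several ideas and prove what we use. The sign count in Lemma 1 is that of [7]. Lemma 2(a) is a standard consequence; compare [1, Lemma 4.2]. Comparing oscillations through crossings in a phase plane goes back at least to Kaplan and Yorke [6], and using an intermediate periodic orbit as a barrier is a familiar step in this literature. The simplification comes from Lemma 2(b) and its application to the sequence of maxima. We need no linearization, Floquet theory, projected flow, Jordan curve theorem or planar Poincaré–Bendixson theorem.

## 2 Preliminaries

### 2.1 Graphical polymatrix games

The players are the vertices of a finite, simple, weakly connected directed graph. Each player $i$ has two strategies $\alpha_0,\alpha_1$ and at most one predecessor $\hat\imath$. If $i$ plays $\alpha$ and $\hat\imath$ plays $\alpha'$, then $i$ receives an arbitrary real payoff $U_i(\alpha,\alpha')$. The payoff of a player without a predecessor depends only on that player's strategy. The game is *cyclic* if the players are indexed by $\mathbb Z/n$, $n\ge2$, with $\hat\imath=i-1$.

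Follow predecessors backwards from any vertex. The walk either stops at a vertex without a predecessor or enters a cycle. The two ends of an edge lead to the same vertex or cycle, so by connectedness all vertices do. We call this vertex or cycle the *root*.

### 2.2 Follow-the-regularized-leader equations

As in [2], each player has a regularizer $h_i\in C^2((0,1))\cap C([0,1])$ with $h_i''>0$, $h_i'(0^+)=-\infty$ and $h_i'(1^-)=+\infty$.

The *score* $z_i$ is the accumulated payoff advantage of $\alpha_0$ over $\alpha_1$ [8]. Player $i$ uses $\alpha_0$ with the probability $x$ that maximizes $z_ix-h_i(x)$. By concavity this probability is $Q_i(z_i)$, where $Q_i=(h_i')^{-1}:\mathbb R\to(0,1)$ is $C^1$ and strictly increasing. Expected payoffs are affine in the predecessor's mixed strategy, so the FoReL equations are

$$\dot z_i=f_i(z_{\hat\imath}):=c_iQ_{\hat\imath}(z_{\hat\imath})+d_i. \tag{1}$$

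Here $d_i=U_i(\alpha_0,\alpha_1)-U_i(\alpha_1,\alpha_1)$ and $c_i+d_i=U_i(\alpha_0,\alpha_0)-U_i(\alpha_1,\alpha_0)$, so any real $c_i,d_i$ can occur. For a player without a predecessor, $\dot z_i$ is constant. The vector field is bounded and $C^1$, so solutions are unique and defined on $\mathbb R$.

### 2.3 Limit sets and periodic orbits

We call a solution $z$ *bounded* if it is bounded for $t\ge0$. Its limit set $\omega(z)$ consists of all limits of $z(\theta_j)$ with $\theta_j\to\infty$. We use three textbook facts.

- The limit set of a bounded solution is nonempty, compact, connected and invariant.
- If $q$ is a solution and $z(\theta_j)\to q(0)$, then $z(\theta_j+\cdot)\to q$ in $C^1$ on compact intervals.
- If a solution converges as $t\to\infty$ or $t\to-\infty$, its limit is an equilibrium.

In the terminology of [2], a system has the *Poincaré–Bendixson property* if the limit set of each bounded solution is an equilibrium, a periodic orbit, or a union of equilibria and orbits connecting them.

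## 3 The Poincaré–Bendixson theorem for games

We begin with cyclic games, which contain all the difficulty.

**Theorem 1.** *In a binary cyclic game, the limit set of every bounded solution of (1) is a single equilibrium or a single periodic orbit. In particular, the system has the Poincaré–Bendixson property.*

If some $c_i=0$, then $\dot z_i$ is constant, so $z_i$ is constant along a bounded solution. The same then holds for $z_{i+1}$, and so on around the cycle. The solution is an equilibrium.

We may therefore assume that all $c_i\ne0$. If a bounded solution exists, each $f_i$ has a zero, since otherwise $\dot z_i$ would stay away from $0$. After translating the coordinates, $f_i(0)=0$ for all $i$, and $0$ is the only equilibrium. These conventions hold until Theorem 1 is proved.

The difference $w=z-y$ of two solutions satisfies

$$\operatorname{sgn}\dot w_i=\operatorname{sgn}(c_iw_{i-1}). \tag{2}$$

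For a vector $w$ with no zero coordinate, put

$$\nu(w)=\#\{i:\ c_iw_{i-1}w_i<0\}.$$

This function is locally constant. By (2), it counts the coordinates of $w$ that are moving towards zero. We write $\pi z=(z_1,z_2)$.

**Lemma 1 (sign count).** *Let $w$ be the difference of two distinct solutions. Then $\nu(w(t))$ is defined outside a closed discrete set of times and is nonincreasing. If it does not drop at $t_0$ and $w_i(t_0)=0$, then $|w_{i+1}|$ has a strict local maximum at $t_0$. In particular, it drops whenever two consecutive coordinates of $w$ vanish.*

*Proof.* Fix $t_0$. By uniqueness $w(t_0)\neq0$, so its zero coordinates form maximal blocks $j+1,\dots,j+m$ with $w_j(t_0)\ne0$.

If $w_{i-1}$ has no zero in a punctured neighborhood of $t_0$, then by (2) $w_i$ is strictly monotone on each side of $t_0$. Apply this successively along a block. Every coordinate of the block is nonzero in a punctured neighborhood, moves towards zero before $t_0$, and moves away afterwards. Thus all $m$ indices of the block leave the count.

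The next index $j+m+1$ may enter the count, and indices with $w_{i-1}(t_0)w_i(t_0)\ne0$ keep their status. Each block therefore changes $\nu$ by at most $1-m\le0$. If there is no drop, every block has length one and the next index enters the count. The modulus of that coordinate increases before $t_0$ and decreases afterwards. ∎

Being a nonnegative integer, $\nu(w(t))$ is eventually constant. The next lemma draws two consequences.

**Lemma 2 (synchronization).** *Let $z,y$ be bounded solutions.*

*(a) Suppose that $\theta_j\to\infty$, $z(\theta_j)\to p(0)$ and $y(\theta_j)\to q(0)$, where $p\neq q$ are solutions. Then $\nu(p(t)-q(t))$ equals the final value of $\nu(z-y)$ wherever it is defined. In particular, $\pi p(t)\ne\pi q(t)$ for all $t$.*

*(b) Suppose that $\pi z(t_k)=\pi y(t_k+s_k)$, where $t_k\to\infty$ and $s_k\to s\in\mathbb R$. Then $z(t)-y(t+s)\to0$ as $t\to\infty$.*

*Proof.* (a) Where $\nu(p(t)-q(t))$ is defined, it equals $\nu(z(\theta_j+t)-y(\theta_j+t))$ for large $j$. Hence it never drops, and Lemma 1 applies.

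(b) Shifting $y$, assume $s=0$. If the conclusion fails, there are $\theta_j,p,q$ as in (a). By Lemma 1, after adding a constant to all $\theta_j$, no coordinate of $p(0)-q(0)$ vanishes. Since $\dot y$ is bounded, there are $\varepsilon>0$ and $j_0$ such that

$$\nu\big(z(\theta_j)-y(\theta_j+\sigma)\big)=\nu\big(p(0)-q(0)\big)\qquad\text{for all } j\ge j_0,\ |\sigma|<\varepsilon .$$

For each such $\sigma$, the nonincreasing function $\nu(z(t)-y(t+\sigma))$ is therefore constant after the same time $\theta_{j_0}$. By Lemma 1, $\pi z(t)\ne\pi y(t+\sigma)$ whenever $t>\theta_{j_0}$ and $|\sigma|<\varepsilon$. This contradicts the hypothesis. ∎

We say that a nonzero solution $z$ *oscillates* on $J=\mathbb R$ or $J=(t^*,\infty)$ if $\nu(z(t))$ is constant on $J$ and $z_1$ has a zero in every half-line contained in $J$.

By Lemma 1 with $w=z$, the successive zeros $t_k$ of $z_1$ are then simple, because $z_n(t_k)\ne0$, and they are strict local maxima of $|z_2|$. Between them $z_2$ is strictly monotone. So they alternate between positive maxima and negative minima of $z_2$. Number them so that the maxima have even indices. The $k$th *amplitude* and the $k$th *arc* of $z$ are

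$$a_k=(-1)^kz_2(t_k)>0\qquad\text{and}\qquad \pi z([t_k,t_{k+1}]).$$

**Lemma 3 (crossing).** *Let $z,y$ oscillate, with amplitudes $a_k,b_k$. If $l<m$ and $(a_l-b_l)(a_m-b_m)\le0$, then the $k$th arcs of $z$ and $y$ meet for some $l\le k<m$.*

*Proof.* Choose $k$ in this range with $(a_k-b_k)(a_{k+1}-b_{k+1})\le0$. Exchanging $z$ and $y$ if necessary, assume $a_k\le b_k$ and $a_{k+1}\ge b_{k+1}$. Let $k$ be even; the odd case is its mirror image.

The second coordinate decreases along both arcs, so they lie on the same side of the axis $z_1=0$. They are graphs $|z_1|=g(z_2)$ and $|z_1|=\tilde g(z_2)$ over $[-a_{k+1},a_k]$ and $[-b_{k+1},b_k]$. Both functions are continuous, nonnegative and zero at their own endpoints. Thus $g-\tilde g$ is nonnegative at $-b_{k+1}$ and nonpositive at $a_k$. It vanishes somewhere in $[-b_{k+1},a_k]$. ∎

We will also apply Lemma 3 to a solution and itself, renumbered so that $b_k=a_{k+2}$.

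*Proof of Theorem 1.* Let $z$ be a bounded solution that does not tend to $0$, and write $\omega=\omega(z)$.

**Step 1: $z$ oscillates for large times, and every nonzero solution $q$ in $\omega$ oscillates on $\mathbb R$.**

The count $\nu$ is constant where required, by Lemma 1 and by Lemma 2(a) with $y=0$.

Suppose a solution is bounded on a half-line and its first coordinate has no zero there. Its second coordinate is then strictly monotone, hence nonzero on a smaller half-line. Going around the cycle, we find a half-line on which all coordinates are monotone and nonzero. The solution converges along this half-line, necessarily to $0$.

For $z$ this is excluded by assumption. For $q$ it would give $\nu(q)=n$ on a forward half-line, or $\nu(q)=0$ on a backward one. By Lemma 2(a), the final value of $\nu(z)$ would be $n$ or $0$. Every $|z_i|$ would then be eventually monotone, and again $z$ would converge to $0$. This proves Step 1.

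Let $t_k,a_k$ be the zeros and amplitudes of $z$. Suppose $z(t_k)\to q(0)\ne0$ along a sequence of even $k$, and let $\tau_l,b_l$ be the zeros and amplitudes of $q$, with $\tau_0=0$. The zeros are simple and the convergence is locally $C^1$, so along this sequence

$$t_{k+l}-t_k\to\tau_l,\qquad a_{k+l}\to b_l\qquad\text{for each fixed } l\in\mathbb Z. \tag{3}$$

For the same reason, every local maximum value of $q_2$, for any nonzero $q$ in $\omega$, is a subsequential limit of $(a_{2k})$.

**Step 2: for a nonzero solution $q$ in $\omega$, either the successive maxima of $q_2$ are strictly monotone, or they are all equal and $q$ is periodic.**

If the maxima are not strictly monotone, Lemma 3 shows that arcs $k$ and $k+2$ of $q$ meet for some $k$. Thus $\pi q(t)=\pi q(t+T)$, where $[t,t+T)$ contains exactly one maximum of $q_2$. Lemma 2(a), with $y=z(\cdot+T)$, gives $q=q(\cdot+T)$.

**Step 3: the maxima $a_{2k}$ of $z$ converge.**

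Suppose not, and fix $\ell$ with $\liminf a_{2k}<\ell<\limsup a_{2k}$.

There are infinitely many even $k$ with $a_k>\ell$ and $a_{k-2}\le a_k\ge a_{k+2}$: take the largest term of each run of maxima above $\ell$. For each of them, Lemma 3 shows that arcs $j$ and $j+2$ of $z$ meet, where $j=k-2$ or $j=k-1$. So $\pi z(t)=\pi z(t+s)$ for some $t\ge t_j$ and

$$t_{j+2}-t_{j+1}\le s\le t_{j+3}-t_j .$$

Pass to a subsequence on which $k-j$ is fixed and $z(t_k)$ converges. The limit is nonzero, as $a_k>\ell>0$. By (3), both bounds on $s$ have finite positive limits, so along a further subsequence $s\to T>0$. Lemma 2(b) gives $z(t)-z(t+T)\to0$. Hence every solution in $\omega$ has period $T$.

There are also infinitely many even $k$ with $a_k\ge\ell>a_{k+2}$. Along a subsequence, $z(t_k)\to q(0)\ne0$, and (3) gives $b_0\ge\ell\ge b_2$. Since $q$ is periodic, Step 2 shows that all its maxima equal $\ell$.

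Now $a_{2k}-b_{2k}=a_{2k}-\ell$ changes sign infinitely often. By Lemma 3, there are arbitrarily large $t$ with $\pi z(t)=\pi q(t+s)$, and by periodicity we may take $s\in[0,T]$. Lemma 2(b) gives $z(t)-q(t+s_*)\to0$ for some $s_*$. Therefore $\limsup z_2=\ell$, contrary to the choice of $\ell$.

**Step 4: conclusion.**

Let $a_{2k}\to M$. Every nonzero solution in $\omega$ has all its maxima equal to $M$, and so is periodic by Step 2.

Let $p,q$ be two such solutions, shifted so that $\pi p(0)=\pi q(0)=(0,M)$. Choose $\theta_j\to\infty$ such that $z(\theta_j)\to p(0)$ and $\theta_j$ converges to some $\theta$ modulo the period of $q$. Lemma 2(a), with $y=q(\cdot-\theta)$, gives $p=q$. Thus $\omega\setminus\{0\}$ is one periodic orbit. Since $\omega$ is connected, it equals that orbit. ∎

We now add the players outside the root.

**Theorem 2.** *Consider a binary, weakly connected game in which every player has at most one predecessor, and let $z$ be a bounded solution of (1). Then one of the following holds.*

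1. *The set $\omega(z)$ consists of equilibria.*
2. *The root is a cycle, and $\omega(z)$ consists of periodic orbits. They all project onto one periodic orbit of the root and have the same minimal period as that orbit.*

*In the second case, $\omega(z)$ is a single periodic orbit if either*

*(i) every player's predecessor lies on the root cycle, or*

*(ii) the root coordinates of $z$ differ from a periodic solution by $O(e^{-\lambda t})$ for some $\lambda>0$.*

*Proof.* The root coordinates form an autonomous system. Their limit set is one equilibrium or one periodic orbit. For a cycle this is Theorem 1, and for a single vertex the bounded score is constant.

Let $q$ be a solution in $\omega(z)$; it is bounded on $\mathbb R$. If $q_{\hat\imath}$ has period $T$, then $q_i(t+T)-q_i(t)$ has zero derivative, and boundedness forces it to vanish. By induction on the distance from the root, every period of the root coordinates is a period of $q$. (This step is as in [2].) The two alternatives follow, since a function is constant exactly when every $T$ is a period.

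Assume now the second alternative, so that $c_i\ne0$ on the cycle. Under (i), each player $j$ off the cycle shares a predecessor with a player $i$ on it. Then $z_j-(c_j/c_i)z_i$ is bounded and has constant derivative, so it is constant. The root coordinates thus determine all the others on $\omega(z)$.

Under (ii), suppose $z_{\hat\imath}$ is a $T$-periodic function plus $O(e^{-\lambda t})$. Since $f_i$ is locally Lipschitz, integrating (1) shows that $z_i$ has the same form, plus a linear term. Boundedness removes that term. By induction, $z$ is asymptotic to one periodic solution. ∎

## 4 A counterexample

The second alternative of Theorem 2 cannot in general be replaced by a single orbit. The proofs above do not depend on this section.

**Theorem 3.** *There is a binary, weakly connected six-player game of indegree one, with regularizers as in Section 2.2 that are $C^\infty$ on $(0,1)$, in which the limit set of some bounded solution contains no equilibrium and infinitely many orbits. Hence Theorem 4 of [2] is false as stated.*

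We construct a four-player cycle that approaches a periodic orbit very slowly. A player downstream then accumulates the small deviations without settling.

We use the global center manifold theorem [10] in the following form. *Let $L$ be a real matrix with center subspace $E^c$ and hyperbolic subspace $E^h$. Let $R$ be smooth and bounded, with $R(0)=0$, $DR(0)=0$ and $\sup\|DR\|$ sufficiently small in terms of $L$. Then the solutions of $\dot z=Lz+R(z)$ whose $E^h$-component is bounded on $\mathbb R$ fill exactly the graph of a $C^1$ map $H:E^c\to E^h$.*

### 4.1 A slowly converging cycle

Put $\beta(u)=e^{-1/(u-1)}$ for $u>1$ and $\beta(u)=0$ otherwise. All derivatives of $\beta$ are bounded, and both $\beta$ and $\beta'$ take values in $[0,1)$. Let $\phi=\varepsilon\beta^8$ with $\varepsilon\in(0,1)$ small, and consider

$$\dot z_1=z_4,\qquad \dot z_2=z_1+\phi(z_1),\qquad \dot z_3=z_2+\phi(z_2),\qquad \dot z_4=z_3. \tag{4}$$

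Write $\phi_j=\phi(z_j)$, $A=z_1+z_3$, $B=z_2+z_4$ and $\zeta=\frac12(z_1-z_3)+\frac{\mathrm i}2(z_2-z_4)$. Then

$$\dot\zeta=\mathrm i\zeta+\tfrac12(\mathrm i\phi_1-\phi_2),\qquad \dot A=B+\phi_2,\qquad \dot B=A+\phi_1 .$$

The center manifold is an invariant graph $(A,B)=H(\zeta)$. The circles $\zeta=\rho e^{\mathrm it}$, $A=B=0$, are solutions for $\rho\le1$. Hence $H$ and $DH$ vanish on the closed unit disc.

Write $\zeta=(1+r)e^{\mathrm i\vartheta}$. On the graph, for small $r>0$, we have $H=o(r)$, so

$$|z_1-(1+r)\cos\vartheta|\le r/4,\qquad |z_2-(1+r)\sin\vartheta|\le r/4. \tag{5}$$

In particular $\phi_1,\phi_2\le\phi(1+2r)\le e^{-4/r}$, which gives

$$|\dot r|\le e^{-4/r},\qquad |\dot\vartheta-1|\le e^{-4/r}. \tag{6}$$

*A sufficiently thin annulus $0<r<\delta$ of the graph contains no periodic orbit.* On such an orbit, (5) and (6) show that $z_1$ and $z_2$ each exceed $1$ at some time, but never simultaneously. So $\phi_1,\phi_2$ are nonnegative and not identically zero, and $\phi_1\phi_2=0$. Integrating over a period,

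$$\oint\phi_2z_1=\oint\phi(z_2)\dot z_2=0,$$

$$\oint\phi_2z_3=\oint(\dot z_3-z_2)z_3=-\oint z_2\dot z_4=\oint\dot z_2z_4=\oint\big(z_1+\phi(z_1)\big)\dot z_1=0.$$

Thus $\oint\phi_2A=0$. On the other hand, $P(t)=\frac12\int_{\mathbb R}e^{-|t-s|}\phi_2(s)\,ds$ is positive and periodic, and solves $P-\ddot P=\phi_2$. Since $A-\ddot A=-\phi_1-\dot\phi_2$, integration by parts gives

$$\oint\phi_2A=\oint P(A-\ddot A)=-\oint P\phi_1+\oint\dot P(P-\ddot P)=-\oint P\phi_1<0,$$

a contradiction.

The return map to the ray $\vartheta=0$ is continuous and increasing for small $r\ge0$, and its only fixed point there is $r=0$. So either it or its inverse drives small $r>0$ to zero. In the latter case, reverse time by negating all right-hand sides of (4). Denote the resulting system by $\dot z_i=f_i(z_{i-1})$. It has a solution with $r(t)$ small and positive for $t\ge0$, and $r(t)\to0$. Fix this solution. Then $\limsup z_1=1$, and we claim that

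$$\int_0^\infty\beta(z_1(t))\,dt=\infty. \tag{7}$$

By (6), $|\frac{d}{dt}e^{3/r}|\le3r^{-2}e^{-1/r}<2$, so $e^{-3/r(t)}\ge1/(C+2t)$ for some $C>0$. Let $s_k$ be the successive times of passage through $\vartheta=0$, so that $s_{k+1}-s_k\to2\pi$, and put $r_k=r(s_k)$. By (5) and $|\dot z_1|\le2$, we have $z_1\ge1+r_k/2$ on $[s_k,s_k+r_k/8]$. The integral in (7) is therefore at least

$$\frac18\sum_k r_ke^{-2/r_k}\ \ge\ \frac18\sum_k e^{-3/r_k}\ \ge\ \frac18\sum_k\frac1{C+2s_k}=\infty .$$

### 4.2 Two players downstream

For $\rho>0$, the integral $I(\rho)=\int_0^\infty\beta(z_1(t)-\rho)\,dt$ is finite, since its integrand eventually vanishes. By (7) and monotone convergence, $I(\rho)\to\infty$ as $\rho\downarrow0$.

Set $T_0=1$. For $j=1,2,\dots$, choose $\rho_j>0$ with $I(\rho_j)\ge2^jT_{j-1}$. Then choose $T_j>T_{j-1}+1$ such that $z_1(t)\le1+\rho_j$ for $t\ge T_j$. Define

$$\chi(u)=\sum_{j\ge1}(-1)^j\frac{\beta(u-\rho_j)}{I(\rho_j)},\qquad Y(t)=\int_0^t\chi(z_1(s))\,ds .$$

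The function $\chi$ is $C^\infty$, vanishes on $(-\infty,1]$, and satisfies $|\chi'|<1$.

The $j$th term of $Y(t)$ has modulus at most $1$ for all $t\ge0$, and at most $2^{-j}$ for $0\le t\le T_{j-1}$. It equals $(-1)^j$ for $t\ge T_j$. Consequently

$$|Y(t)|\le3\quad(t\ge0),\qquad \Big|Y(T_m)-\sum_{j=1}^m(-1)^j\Big|\le2^{-m}.$$

So $Y$ accumulates at $-1$ and at $0$, and by continuity at every value between them.

Add the equations

$$\dot z_5=f_1(z_4),\qquad \dot z_6=f_2(z_5)+\chi(z_5),$$

with $z_5(0)=z_1(0)$ and $z_6(0)=z_2(0)$. Then $z_5=z_1$ and $z_6=z_2+Y$, so the solution is bounded.

On its limit set, the first four coordinates run around the circle $r=0$, so there is no equilibrium. There we also have $z_5=z_1\le1$, so $z_6-z_2$ is constant along each orbit. This difference takes every value in $[-1,0]$ on the limit set, which therefore contains infinitely many orbits.

### 4.3 Realization as a game

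The interaction graph is the cycle $1\to2\to3\to4\to1$ with the path $4\to5\to6$ attached. Let $J$ be a compact interval whose interior contains the closure of the range of each coordinate for $t\ge0$.

For each $j\le5$, all successors of $j$ use the same smooth function $f$ of $z_j$, and $f'$ never vanishes. For $j=5$ this follows from $|f_2'|\ge1>|\chi'|$. Choose $c,d$ so that $(f-d)/c$ is increasing and maps $J$ into $(0,1)$. Extend it from $J$ to a smooth map $Q_j:\mathbb R\to(0,1)$ with $Q_j'>0$ that equals $e^u/(1+e^u)$ for large $|u|$.

Let $h_j$ be a primitive of $Q_j^{-1}$. It is smooth, with $h_j''>0$. Near each endpoint it equals $x\log x+(1-x)\log(1-x)$ plus a constant, so it satisfies the assumptions of Section 2.2. Give the successors of $j$ payoffs with coefficients $c,d$, and give player 6 the entropy regularizer. Then (1) agrees with our system on $J^6$. This proves Theorem 3. ∎

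## 5 Conclusions

The regularity of bounded learning trajectories in binary cyclic games follows from three elementary facts. The number of coordinates in which two solutions approach each other never increases. Repeated planar meetings at bounded time lags force synchronization. Amplitudes cannot change order without such a meeting.

Players downstream inherit periodicity, but at distance two from the cycle they need not settle on a single periodic orbit. Our example uses non-analytic regularizers, and we leave open whether the same failure can occur for replicator dynamics.
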